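# Existence and Nonexistence of Consistent Estimators of the Error Density and the Mean in Regression with Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In nonparametric regression with right censored responses, the error density and the mean response can be identified even when follow-up is finite. This paper studies when they can also be estimated. Suppose that the covariate, the error and the censoring variable are independent, that the error density is bounded and continuous, and that the support condition for identification holds. For every measurable regression function and every design, a Kaplan–Meier kernel estimator is then strongly consistent up to a translation, uniformly on compact intervals below the upper endpoint of the errors. The translation can also be estimated if the regression function is bounded, or if it has a prescribed modulus of continuity, however weak, at almost every point. If moreover it is integrable and almost no covariate value is censored with certainty, the regression function and the mean response have strongly consistent estimators. Continuity alone is not enough. Under finite follow-up, neither the error density nor the mean can be estimated consistently for all continuous regression functions on $(0,1]$ dominated by a given unbounded envelope. If censoring may depend on the covariate, this is impossible even for infinitely differentiable regression functions.

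**Keywords:** Censored data, error density, universal consistency, transfer of tail information, mean survival time.

**AMS Subject Classification:** 62N02, 62G20.

## §1. Introduction

Consider $n$ independent copies $(X_i,Y_i,C_i)$ of a vector $(X,Y,C)$, where $X$ has an arbitrary law $P_X$ on $[0,1]^d$ and

$$Y=m(X)+e. \tag{1.1}$$

The error $e$ has mean zero, distribution function $F$ and density $f$. Only $X_i$, $Z_i=\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$ are recorded. The measurable function $m$ may be unbounded, so covariates in $\mathbb R^d$ are covered after a smooth change of each coordinate. Let $G$ be the distribution function of $C-m(X)$, and let $\tau_F$, $\tau_G$, $\tau_C$ be the upper endpoints of the laws of $e$, $C-m(X)$, $C$.

Given an estimator $m_n$ of $m$, let $\widehat F_n$ be the Kaplan–Meier (K-M) estimator computed from the pairs $(Z_i-m_n(X_i),\delta_i)$. Van Keilegom and Veraverbeke [1] introduced the density estimator

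$$\widehat f_n(t)=\frac1{h(n)}\int K\Big(\frac{t-s}{h(n)}\Big)\,\mathrm d\widehat F_n(s). \tag{1.2}$$

Zhou, Shi and Zhao [2] showed that it converges to $f$ in probability, uniformly on compact subintervals of $(-\infty,\tau_F)$. Two of their conditions matter here. One is $\tau_F\le\tau_G$. The other is that an estimator is already available with $\sup_x|m_n(x)-m(x)|=O_p(\beta_n)$ and $\beta_n=o(h(n))$.

The first condition permits finite follow-up, $\tau_C<\infty$. The second then contains the main difficulty. The mean $m(x)$ may depend on a tail that is never seen at $x$, and that tail has to be learned from the possibly rare subjects for whom $m$ is small.

Van Keilegom and Akritas [3] developed this transfer of tail information for smooth models with a compactly supported covariate, using a trimmed location in place of the mean. Lewbel and Linton [4] treated smooth models with a fixed censoring point, where a large support condition identifies the additive constant. Ding and Nan [5] asked when the mean survival time can be estimated, and gave a positive answer for linear regression with unbounded covariates.

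With complete data no smoothness is needed. This was shown by Stone [6] for the regression function, and by Devroye et al. [7] and Györfi and Walk [8] for the error density. The corresponding censored data results of Stute and Wang [9] and Kohler, Máthé and Pintér [10] recover a mean when follow-up covers the whole range of the response.

The purpose of this paper is to find out what can be estimated under $\tau_F\le\tau_G$ when no preliminary estimator is given. We take $e$ independent of $(X,C)$, whereas [2] needs only independence of $e$ and $C-m(X)$. We keep $f$ bounded and continuous and require no density for $G$. In (i)–(iii), $C$ is independent of $X$, as in [2].

(i) With suitable residuals, (1.2) is strongly uniformly consistent on the intervals above, up to a translation, for every $m$ and every $P_X$ (Theorem 3.1).

(ii) Suppose that $m$ is bounded, or has a prescribed modulus of continuity at almost every point, with constants depending arbitrarily on the point. Then the translation can be estimated too (Theorem 3.2). If also $\mathsf P(\delta=1|X)>0$ a.s., there is an estimator of $m$ that is strongly consistent in $L^p(P_X)$ whenever $m\in L^p(P_X)$, $1\le p<\infty$, and $\mathsf EY$ can be estimated (Theorem 3.3).

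(iii) Under finite follow-up and a uniform design, no estimator of $f(0)$ or of $\mathsf EY$ is consistent for all continuous $m$ on $(0,1]$, however slowly $|m|$ is allowed to tend to infinity at $0$ (Theorem 4.1). The obstruction disappears when follow-up is unlimited and $m$ is integrable, or when $m$ is bounded (Corollary 4.1).

(iv) If $C$ may depend on $X$, the impossibility holds even for infinitely differentiable $m$ on $(0,1]$ (Theorem 4.2).

In (iii) and (iv) the parameters are identified and the errors have exponential tails. The negative results of Bahadur and Savage [11] and Khan and Tamer [12] concern uniformity and rates of convergence. Here every estimator fails to converge at some fixed distribution.

The condition in (ii) has no uniform constants, so it does not say how far into the tail the residuals can be trusted. We let the data decide. Variation of $m$ inside a cell of the covariate space lowers the concentration of the response in that cell. Comparing each cell with the most concentrated one therefore bounds the fraction of its subjects with outlying values of $m$, and this fraction is subtracted from its estimated tails. The argument uses Lévy's observation that convolution lowers concentration, and is a form of one-sided inference in the sense of Donoho [13].

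Section 2 gives the assumptions and the estimators. Section 3 proves consistency, and Section 4 proves the negative results.

## §2. Assumptions and the Estimators

Fix a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$, and use the maximum norm on $[0,1]^d$. The assumptions are as follows.

**(B1)** The error $e$ is independent of $(X,C)$, has mean zero, and has a bounded continuous density $f$. Moreover $\tau_F\le\tau_G$.

**(B2)** $C$ is independent of $X$.

**(B3)** Either $m$ is bounded, or
$$\limsup_{x'\to x}\frac{|m(x')-m(x)|}{\omega(|x'-x|)}<\infty\qquad\text{for }P_X\text{-almost every }x.$$

**(B4)** $K$ is a density of bounded variation vanishing outside $[-1,1]$, $h(n)\to0$, and $nh(n)^2/\log n\to\infty$.

For example, the single choice $\omega(r)=1/\log(2+1/r)$ covers every $m$ that is Hölder continuous at almost every point, with exponent and constant depending on the point. In particular, it covers every $m$ that is differentiable $P_X$-almost everywhere.

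Write $F^{-1}(u)=\inf\{t:F(t)\ge u\}$, and similarly for other distribution functions. As in [3], we use a trimmed location,

$$c=4\int_{1/4}^{1/2}F^{-1}(u)\,\mathrm du. \tag{2.1}$$

Assumption (B1) alone identifies $f$. Indeed, the law of the observations determines $F(y-m(x))$ for $y$ below the upper endpoint $\tau(x)$ of $C$ given $X=x$. At those $x$ for which this function takes a value above $1/2$, it determines $m(x)+c$. The essential supremum of $\tau(X)-m(X)$ is $\tau_G\ge\tau_F$, so all of $F(\cdot+c)$ is determined, and the mean of this distribution is $-c$. It follows that $m$ is also identified on $\{x:\mathsf P(\delta=1|X=x)>0\}$.

Under (B2), the condition $\tau_F\le\tau_G$ says that

$$\mathsf P(m(X)+t<\tau_C)>0\qquad\text{for every }t<\tau_F. \tag{2.2}$$

For $N$ censored observations $(z_i,\delta_i)$, the fraction at risk and the K-M estimator are

$$\widehat R(t)=\frac1N\sum_{i}I(z_i\ge t),\qquad \widehat F(t)=1-\prod_{i:\,z_i\le t,\ \delta_i=1}\Big(1-\frac1{N\widehat R(z_i)}\Big).$$

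Set

$$n_1=\lfloor n/2\rfloor,\quad j_n=\Big\lfloor\frac{\log_2n}{8d}\Big\rfloor,\quad \rho_n=n^{-1/11},\quad b_n=\{\omega(2^{-j_n})+\rho_n\}^{1/2},\quad \ell_n=\log n.$$

These values are chosen for convenience in the proofs. An empty maximum is $0$, and an estimator is set to $0$ whenever its formula gives no finite value. The construction has four steps.

**Step 1. Local estimators.** Partition $[0,1]^d$ into dyadic cells of side $2^{-j_n}$, and let $A_n(x)$ be the cell containing $x$. Let $N_A$ be the number of $i\le n_1$ with $X_i\in A$. Call $A$ *occupied* if $N_A\ge\sqrt n$. For such a cell, compute $\widehat R_A$ and $\widehat F_A$ from its $N_A$ pairs $(Z_i,\delta_i)$; this is a version of the estimator of Beran [14]. Put

$$T_A=\max\{y:\widehat R_A(y)\ge n^{-1/20}\}.$$

Call an occupied cell *selected* if $\widehat F_A(T_A)\ge1/2$, and in that case put

$$a_A=4\int_{1/4}^{1/2}\widehat F_A^{-1}(u)\,\mathrm du.$$

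**Step 2. The shape of the density.** From now on, $\widehat F_n$ is the K-M estimator based on the pairs $(Z_i-a_{A_n(X_i)},\delta_i)$ for which $i>n_1$ and $A_n(X_i)$ is selected. Define $\widehat f_n$ by (1.2).

**Step 3. The translation.** With $A$ ranging over the selected cells, define

$$Q_A=\max_{y\le T_A}\int_{(-\infty,y]}\exp(s-y)\,\mathrm d\widehat F_A(s),\qquad \widehat Q_n=\max_AQ_A+b_n,\qquad \varepsilon_A=16\Big(1-\frac{Q_A}{\widehat Q_n}\Big)+\rho_n.$$

Thus $Q_A$ measures the concentration in $A$, and $\varepsilon_A$ is the amount to be subtracted from its tails. For real $t$, let

$$L_n(t)=\max_A\big[\widehat F_A(\min(a_A+t,T_A))-\varepsilon_A\big]^+,\qquad U_n(t)=\max_{A:\,a_A+t\le T_A}\big[1-\widehat F_A(a_A+t)-\varepsilon_A\big]^+.$$

Put $F_n^{L}=\min(\widehat F_n,L_n)$, $F_n^{U}=\min(1-\widehat F_n,U_n)$, and

$$\widehat c_n=\int_{-\infty}^0F_n^L(t)\,\mathrm dt-\int_0^\infty F_n^U(t)\,\mathrm dt. \tag{2.3}$$

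The estimator of $f(t)$ is $\widehat f_n(t-\widehat c_n)$.

**Step 4. The regression function.** Let

$$\Phi_n(u)=\int_{-\infty}^uF_n^L(t)I(t\ge-\ell_n)\,\mathrm dt,\qquad \Phi_n^{-1}(J)=\sup\{u:\Phi_n(u)\le J\}.$$

The integrand is nondecreasing, so $\Phi_n$ is convex. For every occupied cell, selected or not, put

$$y_A=\min\{T_A,\ell_n,\widehat F_A^{-1}(1/2)\},\qquad J_A=\int_{-\infty}^{y_A}\{\widehat F_A(s)+\rho_n\}I(s\ge-\ell_n)\,\mathrm ds,$$

$$\widehat m_n(x)=y_A-\Phi_n^{-1}(J_A)-\widehat c_n,\qquad x\in A. \tag{2.4}$$

On the other cells put $\widehat m_n=0$.

Finally, $\mathsf P_A$ and $\mathsf E_A$ denote probability and expectation for a new observation given $X\in A$. We write $R_A(y)=\mathsf P_A(Z\ge y)$ and $F_A(y)=\mathsf P_A(Y\le y)=\mathsf E_AF(y-m(X))$.

## §3. Consistency of the Estimators

Three lemmas are needed. The first is a standard stability bound, in the manner of Lemma 3.2 of [2].

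**Lemma 3.1** Let $(z_i,\delta_i)$, $i\le N$, be i.i.d., and suppose that $H^u(t)=\mathsf P(z_1\le t,\delta_1=1)$ is continuous. Let $R(t)=\mathsf P(z_1\ge t)$ and $\Lambda(t)=\int_{-\infty}^t\mathrm dH^u/R$. Suppose that the empirical versions $\widehat H^u$ and $\widehat R$ are uniformly within $\eta\ge1/N$ of $H^u$ and $R$. Then, apart from a null set,

$$|\widehat F(t)-1+\exp(-\Lambda(t))|\le\frac{5\eta}{\widehat R(t)^2}\qquad\text{whenever }\widehat R(t)\ge2\eta.$$

**Proof** Put $r=\widehat R(t)$ and $\widehat\Lambda(t)=\int_{(-\infty,t]}\mathrm d\widehat H^u/\widehat R$. On $(-\infty,t]$ the function $1/\widehat R$ is monotone and at most $1/r$, and $R\ge r/2$. Hence

$$|\widehat\Lambda(t)-\Lambda(t)|\le\Big|\int_{(-\infty,t]}\frac{\mathrm d(\widehat H^u-H^u)}{\widehat R}\Big|+\int_{-\infty}^t\Big|\frac1{\widehat R}-\frac1R\Big|\,\mathrm dH^u\le\frac{2\eta}r+\frac{2\eta}{r^2}.$$

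Next compare $1-\widehat F(t)$ with $\exp(-\widehat\Lambda(t))$ factor by factor. Since $0\le\exp(-v)-1+v\le v^2$ for $v\ge0$, they differ by at most $N(Nr)^{-2}\le\eta/r^2$. □

**Lemma 3.2** Under (B1) and (B2), there is a nonrandom set $\mathcal X$ with $P_X(\mathcal X)=1$ such that the following statements hold with probability 1.

(a) For all large $n$ and all occupied cells $A$,

$$\sup_y|\widehat R_A(y)-R_A(y)|\le n^{-1/5},\qquad \sup_{y\le T_A}|\widehat F_A(y)-F_A(y)|\le\rho_n. \tag{3.1}$$

Also $N_A/(n_1P_X(A))\to1$ uniformly over the occupied cells.

(b) Let $x\in\mathcal X$ and $A=A_n(x)$. Then $A$ is occupied for large $n$, the $\mathsf P_A$-law of $m(X)$ converges weakly to the point mass at $m(x)$, and

$$\liminf_nT_A\ge\min\{\tau_C,m(x)+\tau_F\},\qquad \{a_A-m(x)-c\}\,I(A\text{ is selected})\to0.$$

(c) Let $t<\tau_F$ and $F(t)>1/2$. The set $\mathcal X_t=\{x\in\mathcal X:m(x)+t<\tau_C\}$ has positive probability. For $x\in\mathcal X_t$ and large $n$, the cell $A=A_n(x)$ is selected and $T_A>m(x)+t$.

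**Proof** There are at most $n^{1/8}$ cells. Condition on the cell counts and apply the Dvoretzky–Kiefer–Wolfowitz inequality [15]. The hypothesis of Lemma 3.1 then holds in all occupied cells with $\eta=n^{-1/5}$, except with probability at most $4n^{1/8}\exp(-2n^{1/10})$. This bound is summable.

Given $X\in A$, the variables $Y$ and $C$ are independent, so $1-\exp(-\Lambda)=F_A$ wherever $R_A>0$. Since $5n^{-1/10}\le\rho_n$ for large $n$, we obtain (3.1). Bernstein's inequality shows that, eventually and for all cells,

$$|N_A-n_1P_X(A)|\le\{n_1P_X(A)\}^{1/2}\log n+\log^2n.$$

This completes (a).

The cells of side $2^{-j}$ with probability below $2^{-2jd}$ have total probability at most $2^{-jd}$. By the Borel–Cantelli lemma, for almost every $x$ we have $P_X(A_n(x))\ge n^{-1/4}$ eventually, and so $A_n(x)$ is eventually occupied. The martingale convergence theorem, applied to $I(m\le r)$ for rational $r$, gives the weak convergence in (b) for almost every $x$. Let $\mathcal X$ be the set where the mass bound and the weak convergence both hold.

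For $x\in\mathcal X$ and $A=A_n(x)$, uniform continuity of $F$ gives

$$\sup_y|F_A(y)-F(y-m(x))|\to0. \tag{3.2}$$

If $y<\min\{\tau_C,m(x)+\tau_F\}$, then $R_A(y)=\mathsf P(C\ge y)\{1-F_A(y)\}$ has a positive limit. Thus $T_A\ge y$ eventually. In every selected cell, (3.1) implies

$$F_A^{-1}(u-\rho_n)\le\widehat F_A^{-1}(u)\le F_A^{-1}(u+\rho_n),\qquad 1/4\le u\le1/2. \tag{3.3}$$

Integrating over $u$ and using (3.2) proves the last assertion of (b). Part (c) follows from (2.2), (b), (3.1) and (3.2). □

The next lemma is the main step. It bounds the estimated tails by fixed integrable functions, for all $t$ at once.

**Lemma 3.3** Under (B1)–(B3), there is a constant $B>0$ such that, with probability 1, for all large $n$,

$$L_n(t)\le F(t+B),\qquad U_n(t)\le1-F(t-B)\qquad\text{for all }t. \tag{3.4}$$

Moreover, with probability 1, for every $t$,

$$\liminf_nL_n(t)\ge F(t+c),\qquad \liminf_nU_n(t)\ge1-F(t+c). \tag{3.5}$$

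**Proof** We work on the event of Lemma 3.2. Define

$$q(u)=\int_{-\infty}^u\exp(s-u)f(s)\,\mathrm ds.$$

This function tends to $0$ at $\pm\infty$, and its derivative $q'=f-q$ is bounded. It attains its maximum $Q>0$ at some point $u_0$. There $f(u_0)=Q>0$, so $u_0<\tau_F$ by continuity of $f$. Fix $t_1\in(u_0,\tau_F)$ with $F(t_1)>1/2$.

Integration by parts and (3.1) give, for $y\le T_A$,

$$\Big|\int_{(-\infty,y]}\exp(s-y)\,\mathrm d\widehat F_A(s)-\mathsf E_Aq(y-m(X))\Big|\le2\rho_n. \tag{3.6}$$

Hence $Q_A\le Q+2\rho_n$ in all selected cells. If $x\in\mathcal X_{t_1}$ and $A=A_n(x)$, we may eventually take $y=m(x)+u_0$, which yields

$$Q_A\ge\mathsf E_Aq(u_0+m(x)-m(X))-2\rho_n. \tag{3.7}$$

The right side tends to $Q$. Consequently

$$\widehat Q_n\to Q,\qquad \varepsilon_{A_n(x)}\to0\quad\text{for }x\in\mathcal X_{t_1}. \tag{3.8}$$

We claim that, for a suitable $B$, all large $n$ and all selected cells,

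$$\mathsf P_A(|m(X)-a_A|>B)\le\varepsilon_A-\rho_n. \tag{3.9}$$

Choose $B_1>0$ with $F(-B_1)\le1/16$ and $F(B_1)\ge15/16$. For any $y$ and $B_2\ge0$, and for $\rho_n<1/16$,

$$\mathsf P_A(|m(X)-y|>B_2)\le1/8\quad\Longrightarrow\quad|a_A-y|\le B_1+B_2. \tag{3.10}$$

Indeed, the hypothesis gives $F_A(y-B_1-B_2)\le3/16$ and $F_A(y+B_1+B_2)\ge13/16$, and (3.3) applies.

If $m$ is bounded, take $y=0$ and $B_2=\sup|m|$. With $B=B_1+2B_2$ the left side of (3.9) vanishes, while the right side is nonnegative.

Otherwise, (B3) provides one point $x\in\mathcal X_{t_1}$ at which $m$ has modulus $\omega$. Since $q$ is Lipschitz, (3.7) gives $Q_{A_n(x)}\ge Q-O(\omega(2^{-j_n})+\rho_n)$. By the choice of $b_n$, for large $n$,

$$\widehat Q_n\ge Q+4\rho_n. \tag{3.11}$$

Choose $B_2$ so that $q\le Q/2$ outside $[-B_2,B_2]$, and again put $B=B_1+2B_2$. Now let $A$ be any selected cell. Let $y$ attain the maximum defining $Q_A$, and put $\pi=\mathsf P_A(|m(X)-y|>B_2)$. By (3.6) and (3.11),

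$$Q_A\le Q(1-\pi/2)+2\rho_n\le\widehat Q_n(1-\pi/2).$$

Thus $\varepsilon_A-\rho_n\ge8\pi$. If $\pi>1/8$, then (3.9) is trivial. If $\pi\le1/8$, then (3.10) shows that its left side is at most $\pi$. This proves (3.9).

It follows from (3.9) that

$$F_A(a_A+t)\le F(t+B)+\varepsilon_A-\rho_n,\qquad 1-F_A(a_A+t)\le1-F(t-B)+\varepsilon_A-\rho_n.$$

Together with (3.1), these inequalities give (3.4).

To prove (3.5), first suppose $t+c<\tau_F$. Take $t_2\in(\max(t_1,t+c),\tau_F)$, $x\in\mathcal X_{t_2}$ and $A=A_n(x)$. By Lemma 3.2, eventually $A$ is selected and $a_A+t\le T_A$. Also $\widehat F_A(a_A+t)\to F(t+c)$, and $\varepsilon_A\to0$ by (3.8). This gives both inequalities. When $t+c\ge\tau_F$, the first follows from monotonicity of $L_n$, and the second is trivial. □

The modulus in (B3) was used at a single unknown point, to obtain (3.11). Nothing beyond measurability was required of $m$ in the cells that supply the far tail.

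We can now prove the consistency theorems.

**Theorem 3.1** Assume (B1), (B2) and (B4). For every measurable $m$, every $P_X$ and every compact interval $D\subset(-\infty,\tau_F)$, with probability 1,

$$\sup_{t\in\mathbb R}|\widehat F_n(t-c)-F(t)|\to0,\qquad \sup_{t\in D}|\widehat f_n(t-c)-f(t)|\to0.$$

**Proof** If $A=A_n(x)$ is selected, put

$$\Delta_n(x)=a_A-m(x)-c,\qquad S_n(t,x)=\mathsf P(C\ge t-c+a_A).$$

Otherwise let both be $0$. Here and below, probabilities and expectations refer to a new observation, with the first $n_1$ observations held fixed. By Lemma 3.2(b), $\Delta_n\to0$ on $\mathcal X$.

Add $c$ to each retained residual. Up to division by the probability of retention, the subdensity of the uncensored values and the probability of being at risk are

$$u_n(t)=\mathsf E[f(t+\Delta_n(X))S_n(t,X)],\qquad r_n(t)=\mathsf E[\{1-F(t+\Delta_n(X))\}S_n(t,X)].$$

Put $w_n(t)=\mathsf ES_n(t,X)$, which is nonincreasing in $t$. Fix $T$ and $T'$ with $\max D<T<T'<\tau_F$ and $F(T')>1/2$. For $x\in\mathcal X_{T'}$,

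$$\liminf_nS_n(T,x)\ge\mathsf P(C\ge m(x)+T')>0.$$

By Fatou's lemma, $\liminf_nw_n(T)>0$. In particular, the probability of retention is eventually bounded away from zero.

We have $|u_n(t)-f(t)w_n(t)|\le\mathsf E|f(t+\Delta_n(X))-f(t)|$. The right side tends to zero locally uniformly, because $f$ is bounded and continuous. It also tends to zero in $L^1(\mathbb R)$, by continuity of translations. Similarly, $r_n-(1-F)w_n\to0$ uniformly. Therefore $u_n/r_n\to f/(1-F)$ in $L^1(-\infty,T]$ and uniformly on compact subsets of $(-\infty,T]$. It follows that

$$F_n(t)=1-\exp\Big(-\int_{-\infty}^t\frac{u_n(s)}{r_n(s)}\,\mathrm ds\Big)$$

converges to $F$ uniformly on $(-\infty,T]$. Its density $f_n=(1-F_n)u_n/r_n$ converges to $f$ uniformly on compact subsets of this interval.

Apply the inequality of [15] to the second half of the sample, conditionally on the first, sending discarded observations to a dummy value. The Borel–Cantelli lemma and Lemma 3.1 give

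$$\sup_{t\le T}|\widehat F_n(t-c)-F_n(t)|=O\big(\sqrt{\log n/n}\big)\qquad\text{a.s.}$$

Letting $T\uparrow\tau_F$ and using monotonicity proves the first assertion. Since $K$ has bounded variation, integration by parts gives

$$\sup_{t\in D}\Big|\widehat f_n(t-c)-\int K(v)f_n(t-h(n)v)\,\mathrm dv\Big|=O\Big(\frac{\sqrt{\log n/n}}{h(n)}\Big)\to0.$$

The integral converges to $f(t)$ uniformly on $D$. □

**Theorem 3.2** Assume (B1)–(B4). With probability 1, $\widehat c_n\to c$ and, for every compact interval $D\subset(-\infty,\tau_F)$,

$$\sup_{t\in D}|\widehat f_n(t-\widehat c_n)-f(t)|\to0.$$

**Proof** By Theorem 3.1 and (3.5), for every $t$,

$$F_n^L(t)\to F(t+c),\qquad F_n^U(t)\to1-F(t+c). \tag{3.12}$$

Since $\mathsf E|e|<\infty$, the bounds (3.4) justify dominated convergence in (2.3). Hence $\widehat c_n\to-\mathsf E(e-c)=c$. Now apply Theorem 3.1 on a slightly larger interval, and use the uniform continuity of $f$ there. □

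Assumption (B4) was not needed for (3.12) or for $\widehat c_n\to c$. In the next theorem, the probability of censoring may be arbitrarily close to 1.

**Theorem 3.3** Assume (B1)–(B3) and $\mathsf P(\delta=1|X)>0$ a.s. If $\mathsf E|m(X)|^p<\infty$, where $1\le p<\infty$, then with probability 1,

$$\int|\widehat m_n-m|^p\,\mathrm dP_X\to0,\qquad \frac1{n_1}\sum_{i\le n_1}\widehat m_n(X_i)\to\mathsf EY.$$

**Proof** We first prove convergence at almost every $x$. Let $\Phi(u)=\int_{-\infty}^uF(t)\,\mathrm dt$. By (3.4) and (3.12), $\Phi_n\to\Phi(\cdot+c)$ locally uniformly.

Take $x\in\mathcal X$ with $\mathsf P(\delta=1|X=x)>0$ and $\mathsf E_A|m(X)-m(x)|\to0$, where $A=A_n(x)$. Almost every $x$ qualifies, by martingale convergence applied to $|m-r|$ for rational $r$. Put $v_n=y_A-m(x)$.

There is a $v$ with $0<F(v)<1/2$ and $m(x)+v<\tau_C$. Lemma 3.2 and (3.2) imply $v_n\ge v$ eventually. Also $F_A(y_A)\le1/2+\rho_n$, so $v_n$ is bounded above. By (3.1),

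$$|J_A-\Phi(v_n)|\le4\ell_n\rho_n+\mathsf E_A|m(X)-m(x)|+\Phi(-\ell_n-m(x))\to0.$$

The function $\Phi$ is strictly increasing wherever it is positive, and $\Phi(v)>0$. Therefore $\Phi_n^{-1}(J_A)-(v_n-c)\to0$, and (2.4) gives $\widehat m_n(x)\to m(x)$.

It remains to bound $\widehat m_n$ on all occupied cells at once. Write $M=m(X)$. By (3.4),

$$F_n^L(s-M^+-B)\,I(s-M^+-B\ge-\ell_n)\le F(s-M)\,I(s\ge-\ell_n).$$

Integrate over $s\le y_A$ and take $\mathsf E_A$. Jensen's inequality and (3.1) give $\Phi_n(y_A-\mathsf E_AM^+-B)\le J_A$. Thus, on $A$,

$$\widehat m_n+\widehat c_n\le\mathsf E_AM^++B. \tag{3.13}$$

For a lower bound, choose $u_1$ with $F(u_1+c)>1/2$. Eventually $\Phi_n(u)\ge(u-u_1)/2$ for all $u$, so $\Phi_n^{-1}(J_A)\le u_1+2J_A$. Since $\widehat F_A<1/2$ to the left of $y_A$,

$$J_A\le\mathsf E_AY^-+\tfrac12y_A^++3\ell_n\rho_n.$$

Hence, for large $n$,

$$\widehat m_n+\widehat c_n\ge-y_A^--2\mathsf E_AY^--u_1-1.$$

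Choose $y_0>0$ with $\mathsf P(C<-y_0)\le1/8$, and let $y=-y_0-8\mathsf E_AY^-$. Markov's inequality gives $F_A(y)\le1/8$, so $R_A(y)\ge3/4$. By (3.1), $T_A\ge y$ and $\widehat F_A(y)<1/2$. Therefore $y_A^-\le y_0+8\mathsf E_AY^-$.

Combining these bounds, there is a constant $B'$ such that, for all large $n$,

$$|\widehat m_n(x)|^p\le B'\{1+\mathsf E_{A_n(x)}|m(X)|^p\}\qquad P_X\text{-a.e.}$$

Conditional expectations of one integrable function are uniformly integrable, so Vitali's theorem gives the $L^p$ convergence. The second assertion follows from the last statement of Lemma 3.2(a). □

If $Y$ is a log lifetime and also $\mathsf E\exp(Y)<\infty$, the same conditions allow estimation of the mean lifetime on its original scale. By (3.13) and Jensen's inequality, $n_1^{-1}\sum\exp(\widehat m_n(X_i)+\widehat c_n)$, summed over the $i\le n_1$ in occupied cells, tends to $\mathsf E\exp(m(X)+c)$. By (3.4) and (3.12), $\int\exp(t)F_n^U(t)\,\mathrm dt\to\mathsf E\exp(e-c)$. The product tends to $\mathsf E\exp(Y)$.

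When follow-up is known to be unlimited, integrability can replace (B3).

**Proposition 3.1** On the class of models satisfying (B1), (B2), $\tau_C=\infty$ and $\mathsf E|m(X)|<\infty$, both $c$ and $\mathsf EY$ have strongly consistent estimators. Under (B4), the conclusion of Theorem 3.2 holds with this estimator of $c$.

**Proof** Here $Y$ has a continuous law, is independent of $C$, and $\tau_C=\infty$. By the strong law of Stute and Wang [9], the K-M integral of any integrable function of $Y$, computed from all the pairs $(Z_i,\delta_i)$, converges a.s. to its expectation. This settles $\mathsf EY$.

Let $V_n(t)$ be the K-M mass of $\{y:|y|>t\}$, and let $V(t)=\mathsf P(|Y|>t)$. Then $V_n\to V$ pointwise and, by Scheffé's lemma, in $L^1(0,\infty)$. Let $k_n$ be the least positive integer $k$ with $V_n(k)\le1/16$. This sequence is bounded, and $V(k_n)<1/8$ eventually.

If $V(k)<1/8$, there is a number $\mu$ with $\mathsf P(|e+\mu|>k)<1/8$. Then $|c+\mu|\le k$ by (2.1), and $\mathsf P(|m(X)-\mu|\le2k)\ge3/4$. Since $Y=(e-c)+(m(X)+c)$, independence gives

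$$\mathsf P(|e-c|>t)\le2V(t-3k).$$

In (2.3), replace $U_n(t)$ and $L_n(-t)$, for $t>0$, by $2V_n(t-3k_n)$. The integrands still have the limits in (3.12), and they are dominated by a sequence converging in $L^1$. The resulting estimator therefore tends to $c$. □

## §4. Nonexistence of Consistent Estimators

In this section $d=1$ and $X$ is uniform on $(0,1]$. An *envelope* is a continuous, nonincreasing, integrable function $\psi:(0,1]\to[1,\infty)$. We write $m=O(\psi)$ if $m/\psi$ is bounded. An unbounded envelope may grow so slowly that $m(X)$ has all exponential moments.

The link between consistent estimability and Baire classes goes back to Le Cam and Schwartz [16]. Randomizing a nuisance function on very small cells is a familiar device; see, for example, Robins and Ritov [17]. The following lemma combines the two.

**Lemma 4.1** Let $\theta$ be a real parameter on a class $\mathcal P$ of models. Let $\mathcal S$ be a nonempty completely metrizable space indexing models $P_s\in\mathcal P$, with the law of one observation continuous in $s$ for total variation. Suppose that for every nonempty open $O\subset\mathcal S$ and every $k$ there is a $P\in\mathcal P$ such that:

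(a) $\theta(P)>k$;

(b) for each $n$, the law of the sample under $P$ is a total variation limit of finite mixtures of the laws of the sample under $P_s$, $s\in O$.

Then no estimator converges in probability to $\theta$ at every member of $\mathcal P$.

**Proof** Suppose that $\widehat\theta_n$ does. The set

$$O_k=\{s:P_s(\widehat\theta_n>k)>1/2\text{ for some }n\ge k\}$$

is open. Given $O$, choose $P$ as above. By consistency, $P(\widehat\theta_n>k)>1/2$ for some $n\ge k$. By (b), the same holds for some mixture, and hence for one of its components. Thus $O_k$ is dense. Baire's theorem gives a point $s$ lying in every $O_k$, and $\widehat\theta_n$ cannot converge in probability to the finite number $\theta(P_s)$. □

**Theorem 4.1** Fix a law for $C$ with $\tau_C<\infty$, and an unbounded envelope $\psi$. Let $\mathcal P$ consist of the models with this censoring law that satisfy (B1) and (B2), in which $m$ is continuous on $(0,1]$, $m=O(\psi)$, $f>0$, and $f(t)=O(\exp(-|t|))$. Neither $f(0)$ nor $\mathsf EY$ has an estimator that is consistent in probability at every member of $\mathcal P$.

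**Proof** We apply Lemma 4.1 to $\theta=1/f(0)$ and to $\theta=\mathsf EY$. It is convenient to use uncentred errors. A pair $(g,m)$ will stand for the model $Y=m(X)+\zeta$, where $\zeta$ has density $g$ and mean $\mu$. Its regression function is $m+\mu$, and its error density is $g(\cdot+\mu)$.

*The space.* Consider densities $g(t)=\phi(t)\exp(-|t|)$, with $\phi$ continuous on $[-\infty,\infty]$ and $1/4\le\phi\le1$. Use the uniform distance on $\phi$. Consider also the continuous functions $m$ on $(0,1]$ with $|m|\le\psi$, under locally uniform convergence. The product is completely metrizable, and so is its nonempty $G_\delta$ subset

$$\mathcal S=\{(g,m):\inf m=-\infty\}.$$

Every point of $\mathcal S$ has $\tau_G=\infty$ and gives a member of $\mathcal P$. Continuity in total variation follows from Scheffé's lemma. Let $O$ be a nonempty open subset of the product. We shall verify (a) and (b) for $O\cap\mathcal S$.

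*A convenient point of $O$.* By truncating $m$ and shrinking it slightly, we find $(g,m)\in O$ with $m$ bounded and $|m|\le\psi-\eta$, for some $\eta\in(0,1)$. Put $t_0=\max(0,\tau_C+\sup|m|)$. Mixing $\phi$ with a little of the constant $1/2$, we may suppose that its range lies in $(1/4,1)$.

The function $v\mapsto g(\log v)/v$ extends continuously to $[0,\exp(t_0)]$. Replace it by a uniformly close polynomial. This changes $\phi$ only slightly on $[-\infty,t_0]$. Extend the change by a constant to the right of $t_0$, and renormalize. We obtain a point $(g,m)\in O$ whose distribution function $F_g$ satisfies

$$F_g(t)=\sum_{l=1}^r\alpha_l\exp(lt),\qquad t\le t_0. \tag{4.1}$$

After decreasing $\eta$, there is an $x_0>0$ such that $(g,\widetilde m)\in O$ whenever $\widetilde m$ is continuous, $|\widetilde m|\le\psi$, and $|\widetilde m-m|\le\eta$ on $[x_0,1]$.

*Two mixing laws.* Put $u_i=i\eta/r$ for $0\le i\le r$. Let $\pi_0,\dots,\pi_r$ be the Lagrange basis polynomials for the nodes $\exp(-u_i)$. Choose $p\in(0,1/2]$ with $p|\pi_i|\le1/(r+1)$ on $[0,1]$ for all $i$. Let $\nu$ be uniform on $\{u_0,\dots,u_r\}$. For $\gamma>1$, define

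$$\nu'(\{\gamma\})=p,\qquad \nu'(\{u_i\})=\frac1{r+1}-p\,\pi_i(\exp(-\gamma)).$$

These weights are nonnegative. Lagrange interpolation reproduces polynomials of degree at most $r$, so

$$\int\exp(-lu)\,\nu'(\mathrm du)=\int\exp(-lu)\,\nu(\mathrm du),\qquad l=0,\dots,r.$$

Thus $\nu'$ is a probability measure. Both measures are carried by $[0,\infty)$, so (4.1) yields

$$F_g*\nu'=F_g*\nu\qquad\text{on }(-\infty,t_0]. \tag{4.2}$$

Note that $p$ does not depend on $\gamma$.

*The model $P$.* Choose $\xi\in(0,x_0)$ with $\psi(\xi)\ge\sup|m|+\gamma$, and put

$$m_1(x)=m(x)-\{\psi(x)-\psi(\xi)\}^+.$$

Then $|m_1|\le\psi$ and $m_1(0+)=-\infty$. Let $P$ be the model $(g*\nu',m_1)$, which belongs to $\mathcal P$. As $\gamma\to\infty$, the mean of $g*\nu'$ is $\mu'=p\gamma+O(1)$. Under $P$, therefore,

$$\mathsf EY\ge\mu'-\int_0^1\psi\to\infty,\qquad f(0)=(g*\nu')(\mu')\le\max_{u\in[0,1]\cup\{\gamma\}}\exp(-|\mu'-u|)\to0.$$

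So (a) holds for large $\gamma$, which we now fix.

*The mixtures.* Cut each of $(0,\xi]$ and $(\xi,1]$ into $N$ equal intervals. Choose a smooth $\chi:(0,1]\to[0,1]$ that vanishes near all their endpoints and equals 1 outside a set of measure at most $1/N$. Attach independent variables $W_I$ to the intervals $I$, with law $\nu'$ to the left of $\xi$ and law $\nu$ to the right. Define

$$m^W(x)=m_1(x)+\chi(x)W_I,\qquad x\in I.$$

Every realization is continuous, is unbounded below, and satisfies $|m^W|\le\psi$. It differs from $m$ by at most $\eta$ on $[x_0,1]$. Hence $(g,m^W)\in O\cap\mathcal S$.

Fix $n$. As $N\to\infty$, with probability tending to 1 the points $X_1,\dots,X_n$ lie in distinct intervals and satisfy $\chi(X_i)=1$. Given such points, the observations are independent under the mixture over $W$. If $X_i\le\xi$, then $Y_i$ has exactly the same conditional law as under $P$. If $X_i>\xi$, its conditional distribution function is $(F_g*\nu)(y-m(X_i))$. By (4.2), this agrees with the one under $P$ for all $y\le\tau_C$. Since $C_i\le\tau_C$, the pair $(Z_i,\delta_i)$ again has the same conditional law. This proves (b). □

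If $C$ has a bounded continuous density, then so does $C-m(X)$. In that case all the models in Theorem 4.1 satisfy the distributional assumption (A1) of [2] in full. The theorem also rules out an $L^1$-consistent estimator of $m$ on $\mathcal P$, since its integral would estimate $\mathsf EY$.

Combining Theorems 3.2, 3.3 and 4.1 with Proposition 3.1 gives a dichotomy.

**Corollary 4.1** Fix a law for $C$ and an envelope $\psi$. Consider all models with this censoring law that satisfy (B1), (B2) and $\mathsf P(\delta=1|X)>0$ a.s., with $m$ continuous on $(0,1]$ and $m=O(\psi)$. The following statements are equivalent.

(a) $f$ has an estimator that is consistent at every model of the class, uniformly on compact subintervals of $(-\infty,\tau_F)$.

(b) $\mathsf EY$ has an estimator that is consistent at every model of the class.

(c) $\tau_C=\infty$ or $\psi$ is bounded.

Consistency may be understood either in probability or with probability 1.

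The last theorem shows that (B2) cannot be removed from Theorems 3.2 and 3.3. Its proof uses a hidden subgroup structure to imitate dependent censoring. By Tsiatis [18], dependent censoring is observationally equivalent to independent censoring of a different lifetime.

**Theorem 4.2** Fix an unbounded envelope $\psi$. Let $\mathcal P$ consist of the models satisfying (B1), with an arbitrary conditional law of a real valued $C$ given $X$, in which $m\in C^\infty(0,1]$, $m=O(\psi)$, $f>0$, and $f(t)=O(\exp(-|t|))$. Neither $f(0)$ nor $\mathsf EY$ has an estimator that is consistent in probability at every member of $\mathcal P$.

**Proof** We use Lemma 4.1 with the same two parameters and with uncentred errors. Consider the models $Y=m(X)+\log E$, where $E$ is standard exponential and independent of $(X,C)$. Index them by $m\in C^\infty(0,1]$ with $|m|\le\psi$, in the usual Fréchet topology, and by the law of $(X,C)$, in total variation.

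By Fatou's lemma, the condition $\mathsf P(C-m(X)>k)>0$ is open. Thus $\mathcal S=\{\tau_G=\infty\}$ is a nonempty $G_\delta$ subset of a completely metrizable space. The law of an observation is continuous in total variation.

Let $O$ be a nonempty open set. Multiply $m$ by a smooth cutoff near $0$, and then replace $C$ by $\min(C,m(X)+t_0)$ with $t_0$ large. This gives a point of $O$ with $m$ bounded and $C\le m(X)+t_0$. For small enough $\xi$, every admissible modification of $m$ and of the censoring law that is confined to $x\le\xi$ remains in $O$.

For $\gamma>1$, put

$$s_0=\exp(t_0),\qquad \kappa=\exp(-\gamma),\qquad w=\frac{1-\kappa}{2-\kappa},$$

so that $2w+\kappa(1-w)=1$. Choose $\xi$ as above with $\psi(\xi)\ge\sup|m|+\gamma$. Let $E'$ have survival function

$$S(s)=\begin{cases}\exp(-s),&0\le s\le s_0,\\ \exp(-s_0)\big[w\exp\{-2(s-s_0)\}+(1-w)\exp\{-\kappa(s-s_0)\}\big],&s>s_0.\end{cases}$$

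Its density is continuous at $s_0$ by the choice of $w$. Let $P$ be the model $Y=m(X)+\log E'$, with the censoring law unchanged for $x>\xi$, and with $\exp(C-m(x))$ standard exponential for $x\le\xi$. Then $P\in\mathcal P$.

As $\gamma\to\infty$, we have $\mu'=\mathsf E\log E'=\frac12\exp(-s_0)\gamma+O(1)$. For $t>t_0$, the density of $\log E'$ is at most

$$2\exp\{t+s_0-2\exp(t)\}+\exp(t-\gamma).$$

At $t=\mu'$ this tends to zero. Thus condition (a) of Lemma 4.1 holds for both parameters when $\gamma$ is large.

For (b), use the intervals and the function $\chi$ of the preceding proof, but change nothing on $(\xi,1]$. On each interval $I\subset(0,\xi]$, independently, replace $m$ by $m+\chi W_I$ and choose the censoring law according to one of the following two types. Hazards refer to the time scale $s=\exp(y-m(x))$.

| Probability | $W_I$ | Failure hazard where $\chi=1$ | Censoring hazard, $s\le s_0$ | Censoring hazard, $s>s_0$ |
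|---|---|---|---|---|
| $w$ | $-\log2$ | $2$ | $0$ | $1$ |
| $1-w$ | $\gamma$ | $\kappa$ | $2-\kappa$ | $1$ |

Every realization lies in $O\cap\mathcal S$. Consider $x\le\xi$ with $\chi(x)=1$, and average over the two types. Up to time $s_0$ both types leave the risk set at rate 2. The probability of being at risk and the subdensity of observed failures are therefore both $\exp(-2s)$. After $s_0$ they are $S(s)\exp(-s)$ and $-S'(s)\exp(-s)$. These are exactly the values under $P$.

For $x>\xi$, the observation also has the same law as under $P$, because the laws of $E$ and $E'$ agree up to $s_0$ and censoring occurs by that time. For fixed $n$, the design points lie in distinct intervals and satisfy $\chi(X_i)=1$ with probability tending to 1 as $N\to\infty$. This proves (b). □
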